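\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\xs}{\mathrm{xc}_{\mathrm{psd}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\entry}[3]{\par\smallskip\noindent\hrulefill\par\noindent
\textsc{#1}\hfill #2,\quad base #3\par\smallskip\noindent}

\begin{document}

\title{The Optimal Treewidth Base of 0/1 CSP Polytopes for Every Finite Constraint Language}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider the polytope of a CSP instance that records, by 0/1 indicators, the values of designated output variables and the soft constraints that they satisfy. All other variables are projected away. We prove that every finite constraint language, with any set of permitted output values, has a computable integer $q$ with the following property. Instances with $n$ variables and treewidth $\tau$ have linear extended formulations of size $\Oh(q^\tau n^2)$, and if $q\ge2$, no bound $(q-\varepsilon)^\tau n^{\Oh(1)}$ holds, even for semidefinite formulations and for pathwidth. The lower bound is unconditional, and no lists or costs are assumed on the projected variables. The same lower bound argument shows that the bases obtained by Kolman and Kouteck\'y for seven graph problems are optimal.
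\end{abstract}

\section{Introduction}

Dynamic programming solves a constraint satisfaction problem (CSP) with $n$ variables, domain $D$ and treewidth $\tau$ in roughly $|D|^\tau n$ steps. Kolman and Kouteck\'y~\cite{KK} showed that the convex hull of the solutions has an extended formulation of the same size. They noticed that for several graph problems this size agrees with conditional lower bounds on the running time~\cite{LMS}. They asked for the best possible bounds, both for CSP and for the individual problems.

The answer depends on which constraints are allowed and on what the polytope records. In \textsc{Odd Cycle Transversal}, for example, it records the deleted vertices but not the colors of the remaining ones. In this paper we determine the best base of the exponential for every finite set of constraints and every set of recorded values, provided that these values are recorded by 0/1 indicators.

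\subsection{Notation and Terminology}

A \emph{language} $L=(D,O,\Gamma,\Phi)$ consists of a finite domain $D$, a nonempty set $O\subseteq D$ of \emph{output values}, a finite set $\Gamma$ of relations on $D$, and a finite set $\Phi$ of relations on $O$. An \emph{instance} $Q$ over $L$ consists of
\begin{itemize}
\item a set $V$ of $n$ variables and a set $W\subseteq V$ of \emph{outputs},
\item \emph{hard constraints}, each applying a relation of $\Gamma$ to a tuple of variables,
\item \emph{soft constraints}, each applying a relation of $\Phi$ to a tuple of outputs.
\end{itemize}
An assignment $z\in D^V$ is \emph{feasible} if it satisfies the hard constraints and $z_v\in O$ for all $v\in W$. Its \emph{indicator vector} $\chi(z)=(y,h)$ has a coordinate $y_v^a=[z_v=a]$ for all $v\in W$ and $a\in O$, and a coordinate $h_C=[z\text{ satisfies }C]$ for every soft constraint $C$. It depends only on the restriction $z|_W$. We study the polytope
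\[
M(Q)=\operatorname{conv}\{\chi(z)\mid z\text{ is feasible}\}.
\]
The treewidth and pathwidth of $Q$ are those of the graph on $V$ that joins variables sharing a constraint.

If $O=D\subseteq\mathbb R$ and $W=V$, the polytope $CSP(Q)$ of~\cite{KK} is the image of $M(Q)$ under $z_v=\sum_a a\,y_v^a$. The two are affinely isomorphic if $|D|=2$ or if all soft constraints $z_v=a$ are present.

We write $\xc(P)$ for the least number of inequalities in a linear system whose solution set has $P$ as an affine image. We write $\xs(P)$ for the least $r$ such that $P$ is an affine image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. Then $\xs\le\xc$, and neither quantity increases when we pass to a face or to an affine image. Constants in $\Oh(\cdot)$ may depend on $L$. For a binary relation $R$ we put $R(s)=\{t\mid (s,t)\in R\}$.

\subsection{Related Work}

\paragraph{CSP for graphs of bounded treewidth.}
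Faenza, Mu\~noz and Pokutta~\cite{FMP} showed that some 0/1 sets of treewidth $\tau$ need semidefinite formulations of size exponential in $\tau$. Aboulker et al.~\cite{AFHMS} proved $\xc\ge2^{\Omega(\tau)}$ for correlation polytopes in proper minor-closed classes. These results do not identify the base.

For running times, Greilhuber et al.~\cite{GMOPRZ}, extending Esmer et al.~\cite{EFMR}, recently determined the base for finite-valued languages with lists, under a variant of the Strong ETH. Their base is the largest size of a set on which disequality is expressible, and our invariant is a relative of it. They require lists on all variables and allow no other hard constraints. Without lists, the classification of Okrasa and Rz\k{a}\.zewski~\cite{OR} for graph homomorphisms also relies on two algebraic conjectures.

\paragraph{CSP for general graphs.}
Lee, Raghavendra and Steurer~\cite{LRS} turned sum-of-squares degree bounds into bounds on the size of semidefinite programs. Thapper and \v Zivn\'y~\cite{TZ} used this to decide which valued CSPs have exact relaxations of polynomial size. Much stronger size bounds were obtained by Kothari and Lin~\cite{KL} and by Pelleriti and Pokutta~\cite{PP}, the latter using bounded independence and Reed--Solomon codes. These theorems lose at least a constant factor in the exponent, which we cannot afford. Our Lemma~\ref{lem:psd} runs the argument of~\cite{LRS} on a Reed--Solomon code without that loss.

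\paragraph{Other related results.}
Classifying pairs of values, as in Section~\ref{sec:values}, is an idea from the dichotomies of Takhanov~\cite{Tak} and of Kolmogorov and \v Zivn\'y~\cite{KZ}. Translating values into a hard pair is used in~\cite{EFMR,GMOPRZ}. The refinement procedure in Lemma~\ref{lem:groups} is a form of minimization by simulation~\cite{BG}.

\subsection{New Results}

\begin{theorem}\label{thm:main}
For every language $L$ there is an integer $q$ with $1\le q\le|D|$, computable from $L$, such that the following holds.
\begin{enumerate}
\item[(a)] Every instance $Q$ with $n$ variables and treewidth $\tau$ satisfies
\[
\xc(M(Q))=\Oh(q^\tau n^2).
\]
Given a tree decomposition of width $\tau$, the formulation can be constructed in time $|D|^{\Oh(\tau)}|Q|^{\Oh(1)}$.
\item[(b)] If $q\ge2$, then for every $\delta>0$ and all sufficiently large $\tau$, some instance $Q$ of pathwidth at most $\tau$ with at most $q^{\delta\tau}$ variables satisfies
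\[
\xs(M(Q))\ge q^{(1-\delta)\tau}.
\]
\end{enumerate}
\end{theorem}

Informally, $q$ is the largest number of states of a single variable that gadgets can tell apart and copy into freely programmable output bits (Definition~\ref{def:q}).

Thus the optimal base is always an integer. It is the same for linear and semidefinite programs, and the same for treewidth and pathwidth. There is also a dichotomy: either all polytopes $M(Q)$ over $L$ have linear formulations of size $\Oh(n^2)$, whatever the treewidth, or they have no semidefinite formulations of polynomial size.

The construction time cannot be improved to $q^\tau|Q|^{\Oh(1)}$ in general unless $\mathrm P=\mathrm{NP}$, because feasibility can be NP-hard when $q=1$ (take 3-coloring with $|O|=1$). The graph problems of~\cite{KK}, in their own coordinates, are treated in Section~\ref{sec:app}.

\section{CSP Polytope}

We first define $q$. We then analyze the edges of $M(Q)$ and use them to break the polytope into pieces of three kinds. Two kinds have small formulations regardless of treewidth. For the third kind, $q^{\tau+1}$ states per bag suffice.

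\subsection{Definable Relations}\label{sec:def}

We start with the usual passage to a core with constants, cf.~\cite{BJK}. A \emph{folding} is a function $e:D\to D$ that fixes $O$ pointwise and maps every relation of $\Gamma$ into itself. Applying a folding to an assignment preserves feasibility and $\chi$. Hence we may restrict $D$ to $e(D)$ until all foldings are bijective.

Constraints $z_v=d$ in a feasible instance can now be simulated. Add a variable $u_d$ for every $d\in D$, impose $R(u_{d_1},\dots,u_{d_r})$ for all $R\in\Gamma$ and $(d_1,\dots,d_r)\in R$, and replace each variable pinned to $d$ by $u_d$. For $d\in O$, make $u_d$ an output and pass to the face where it equals $d$. For an assignment $z$ on this face, $e:d\mapsto z_{u_d}$ is a folding. So is $e^{-1}$, being a power of $e$, and $e^{-1}\circ z$ respects all the constants. The simulation adds at most $|D|$ to the number of variables and to the pathwidth. We therefore assume from now on that \emph{$\Gamma$ contains all singletons $\{d\}$}.

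A \emph{gadget} is a feasible instance together with a linear function of $\chi$. A relation is \emph{definable} if it is the projection of the set of optimal assignments of a gadget to a tuple of variables, with repetitions allowed. A function is definable if its graph is. Every nonempty subset of $O$ is definable, and definable relations are closed under
\begin{itemize}
\item projection;
\item conjunction, if the result is nonempty (glue the gadgets and add their objectives);
\item minimizing a further linear function of indicators of variables whose values lie in $O$ (make them outputs and add a small multiple of that function).
\end{itemize}

\begin{definition}\label{def:q}
A two-element set $H\subseteq O$ is a \emph{switch} if every nonempty relation on $H$ is definable. If there is no switch, $q=1$. Otherwise $q$ is the largest number of values taken by a tuple $(g_1,\dots,g_t)$ of definable functions from one set $S\subseteq D$ to one switch $H$.
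\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $R\subseteq O\times O$ be definable with first projection $S$. For every linear order on $O$, the function $s\mapsto\min R(s)$ on $S$ is definable.
\item[(b)] A pair $\{0,1\}\subseteq O$ on which $\le$ and $\neq$ are definable is a switch.
\item[(c)] The number $q$ is computable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Minimize $\operatorname{rank}(t)-\operatorname{rank}(\min R(s))$ over $(s,t)\in R$.

(b) All clauses with two literals are definable. Given a nonempty $R\subseteq\{0,1\}^r$, take bits $x_1,\dots,x_r$ and a bit $s_u$ for each $u\in R$, with the clauses $s_u\Rightarrow(x_i=u_i)$. At most one $s_u$ equals $1$, so maximizing $\sum_u s_u$ leaves exactly the tuples $x\in R$.

(c) Suppose that a gadget defines $R$, and choose one optimal assignment for each tuple of $R$. Identify variables that agree in all the chosen assignments. The new gadget still defines $R$ and has at most $|D|^{|R|}$ variables. There are finitely many instances of this size, each with finitely many faces, so definability is decidable. By (b), only finitely many binary relations need to be tested.
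\qed
\end{proof}

\subsection{Sets of Output Values}\label{sec:values}

A \emph{map} is a definable function from a nonempty subset of $O$ to $O$. Identities, restrictions and compositions of maps, and inverses of injective maps, are maps.

A set $K\subseteq O$ with $|K|\ge2$ is \emph{simple} if every map on $K$ is constant or injective. In particular, every pair is simple. Two simple sets are \emph{equivalent} if some map is a bijection between them. A simple set $K$ is \emph{rigid} if, for every definable $R\subseteq K\times O$ with first projection $K$, the sets $R(k)$ are all equal or pairwise disjoint. A simple set that is neither rigid nor a switch is \emph{monotone}. These three \emph{types} are mutually exclusive and invariant under equivalence.

Let $S\subseteq O$ with $|S|\ge2$. A \emph{reading} of $S$ is a map from $S$ \emph{onto} a simple set. Two elements of $S$ lie in the same \emph{block} if no reading separates them.

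\begin{lemma}\label{lem:values}
\begin{enumerate}
\item[(a)] Every simple set that is not rigid is a pair. Each monotone pair can be ordered so that all bijective maps between monotone pairs are increasing.
\item[(b)] The set $S$ has a reading, and the images of all its readings are equivalent. If they are rigid, the fibers of each reading are the blocks. If they are monotone, the blocks have a linear order in which all readings are nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K$ be simple with $|K|\ge3$, let $R$ be as in the definition of rigidity, and put $N(t)=\{k\mid t\in R(k)\}$. If $1<|N(t)|<|K|$ for some $t$, apply Lemma~\ref{lem:basic}(a) with $t$ first. If $|N(t)|=1$ and $N(t')=K$, apply it with $t$ first and $t'$ second. In both cases we get a map that is neither constant nor injective. So the nonempty sets $N(t)$ are all singletons or all equal to $K$, and $K$ is rigid.

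Now let $K=\{0,1\}$ be monotone. As $K$ is not rigid, some relation of the form $\{(0,t),(1,t),(1,t')\}$ is definable, possibly after exchanging the names $0$ and $1$. Putting $t'$ first gives the map $0\mapsto t$, $1\mapsto t'$, so $\le$ is definable on $K$. By Lemma~\ref{lem:basic}(b), the transposition of $K$ is not a map. Hence there is exactly one bijective map between two equivalent monotone pairs. Order one pair in each equivalence class and transport the order.

(b) A nonconstant map on $S$ with smallest image is a reading. Let $\rho:S\to K$ and $\rho':S\to K'$ be readings and let $R=\{(\rho(s),\rho'(s))\mid s\in S\}$. Every nonempty subset of $R$ is definable, by restricting $s$.

Suppose that $K$ is rigid. Then $R\ne K\times K'$, since deleting one tuple would contradict rigidity. So the sets $R(k)$ are disjoint, and $R^{-1}$ is a map from $K'$ onto $K$. It is injective because $K'$ is simple, so $\rho$ and $\rho'$ have the same fibers. If neither $K$ nor $K'$ is rigid, both are pairs and $R$ contains a bijection.

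In the monotone case, two readings cannot order two elements $a,b$ in opposite ways, as their restrictions to $\{a,b\}$ would give a decreasing bijective map. Thus comparing all readings simultaneously orders the blocks linearly.
\qed
\end{proof}

\subsection{Edges of the Polytope}

Fix an instance $Q$, restrict each output to a list, and let $Z\neq\emptyset$ be the set of feasible assignments that obey the lists. Put $\Omega=Z|_W$. Both $Z$ and $\Omega$ are definable. For $\Omega'\subseteq\Omega$ write $M(\Omega')=\operatorname{conv}\chi(\Omega')$. We identify the tuples of $\Omega$ with the vertices of $M(\Omega)$. Imposing further lists yields a face.

Let $S_v$ be the projection of $\Omega$ to $v$, and call $v$ \emph{live} if $|S_v|\ge2$. The readings, blocks and type of a live variable are those of $S_v$. We partition the live variables into \emph{groups}:
\begin{itemize}
\item two non-rigid variables are in the same group if their readings have equivalent images;
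\item two rigid variables are in the same group if, on $\Omega$, the block of each determines the block of the other.
\end{itemize}
For blocks $B$ of $v$ and $B'$ of $w$, we call $(v,B)$ and $(w,B')$ \emph{tied} if $x_v\in B\Leftrightarrow x_w\in B'$ for all $x\in\Omega$.

\begin{lemma}\label{lem:edges}
Let $xx'$ be an edge of $M(\Omega)$ and let $\Delta=\{v\mid x_v\ne x'_v\}$. Then the edge is of one of two kinds.
\begin{itemize}
\item \emph{Inner:} for each $v\in\Delta$ the values $x_v,x'_v$ lie in one block $B_v$, and all the pairs $(v,B_v)$ are tied.
\item \emph{Outer:} every variable of $\Delta$ changes its block, and $\Delta$ lies in one group. If this group is monotone, all variables of $\Delta$ move in the same direction.
\end{itemize}
\end{lemma}

\begin{proof}
Take an affine function $c\ge0$ of $\chi$ that vanishes on $\Omega$ exactly at $x$ and $x'$. Let $v,w\in\Delta$. The minimizers of
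\[
u\mapsto c(u)-\min\{c(u')\mid u'\in\Omega,\ u'_v=u_v\}
\]
project to a definable relation $R\subseteq S_v\times S_w$ with first projection $S_v$, in which $R(x_v)=\{x_w\}$ and $R(x'_v)=\{x'_w\}$. Lemma~\ref{lem:basic}(a) gives a map $g:S_v\to S_w$ with $g(x_v)=x_w$ and $g(x'_v)=x'_w$. Let $g':S_w\to S_v$ be obtained symmetrically.

Suppose that a reading $\rho:S_w\to K$ separates $x_w$ from $x'_w$. Let $\iota:K\to S_w$ be the inverse of $\rho$ on a transversal of its fibers containing $x_w$ and $x'_w$. The map $\rho gg'\iota:K\to K$ fixes two points, so it is bijective. Hence $\rho g$ is onto $K$ and is a reading of $S_v$. It takes the values $\rho(x_w),\rho(x'_w)$ at $x_v,x'_v$. Therefore, if one variable of $\Delta$ changes its block, then all do, their readings have equivalent images, and in the monotone case they move in the same direction.

To finish the outer case, let $K$ be rigid. The definable relation
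\[
\{(\rho g(u_v),\rho(u_w))\mid u\in\Omega\}
\]
has both projections equal to $K$, so it is a bijection or all of $K\times K$. In the first case $v$ and $w$ are in one group. In the second case, let $\gamma(k,l)$ be the least value of $c$ on tuples that give the pair $(k,l)$. Put $a=\rho(x_w)$ and $b=\rho(x'_w)$. Then $\gamma(a,a)=\gamma(b,b)=0$, while $\gamma(a,b)$ and $\gamma(b,a)$ are positive. Restrict $l$ to $\{a,b\}$, subtract $\gamma(a,b)$ from the cost when $l=b$, and then subtract for each $k$ the least remaining cost. The minimizers define a relation $R'$ with first projection $K$, $R'(a)=\{a,b\}$ and $R'(b)=\{b\}$. This contradicts rigidity.

Finally, suppose that no block changes, and that some tuple has its $w$-entry in $B_w$ and its $v$-entry outside $B_v$. Consider the face on which the $w$-entry lies in $B_w$. It is affinely spanned by its two-dimensional faces through $xx'$. So one of these has a vertex $u$ with $u_v\notin B_v$. A two-dimensional 0/1 polytope is a triangle or a parallelogram. In a triangle, the edges $xu$ and $x'u$ are outer, so neither changes $w$ within its block. This gives $x_w=u_w=x'_w$, a contradiction. In a parallelogram, $u$ is an end of a translate of $xx'$, so $u_v\in\{x_v,x'_v\}$, again a contradiction. By symmetry, $(v,B_v)$ and $(w,B_w)$ are tied.
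\qed
\end{proof}

Let $W=I\cup J$ be a partition. We say that $x,x'\in\Omega$ \emph{commute along $I$} if the tuples $(x_I,x'_J)$ and $(x'_I,x_J)$ belong to $\Omega$ and
\begin{equation}\label{eq:commute}
\chi(x)+\chi(x')=\chi(x_I,x'_J)+\chi(x'_I,x_J).
\end{equation}

\begin{lemma}\label{lem:exchange}
If $x,x'$ do not commute along $I$, then there are an edge $uu'$ of $M(\Omega)$ and variables $v\in I$, $w\in J$ with $u_v=x_v\neq x'_v=u'_v$ and $u_w=x_w\ne x'_w=u'_w$.
\end{lemma}

\begin{proof}
We use induction on the Hamming distance of $x$ and $x'$, which must differ on both $I$ and $J$. Consider the face given by the lists $\{x_v,x'_v\}$. Suppose that its vertices are among the four tuples in~\eqref{eq:commute}. The $y$-coordinates show that~\eqref{eq:commute} is the only possible affine dependence among them. So the face is a simplex and $xx'$ is an edge.

Otherwise let $m$ be a vertex of the face other than these four tuples, and consider in turn the pairs
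\[
(x,m),\qquad(m,x'),\qquad\big((m_I,x_J),(x'_I,m_J)\big),\qquad\big((x_I,m_J),(m_I,x'_J)\big).
\]
Each is at a smaller distance than $x,x'$. Wherever its two tuples differ, the first agrees with $x$ and the second with $x'$. If the first two pairs commute, the last two consist of tuples of $\Omega$. If all four commute, then so do $x,x'$, since the four identities add up to~\eqref{eq:commute}. Hence the inductive assumption applies to one of the pairs.
\qed
\end{proof}

\subsection{Extended Formulation}

Let $\Lambda$ be an equivalence class of tied pairs, and let $I_\Lambda$ be its set of variables. Call $\Lambda$ \emph{active} in $x\in\Omega$ if $x_v\in B$ for some, and hence every, $(v,B)\in\Lambda$. For each $x$, the sets $I_\Lambda$ of the active classes partition the live variables. By Lemmas~\ref{lem:edges} and~\ref{lem:exchange}, any two tuples in which $\Lambda$ is active commute along $I_\Lambda$.

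Fix a tuple $r^\Lambda\in\Omega$ in which $\Lambda$ is active. For $(v,B)\in\Lambda$, call $r^\Lambda_v$ the \emph{representative} of the block $B$ of $v$. Define
\begin{align*}
\Omega_0&=\{x\in\Omega\mid x_v\text{ is a representative for every live }v\},\\
\Omega_\Lambda&=\{x\in\Omega\mid \Lambda\text{ is active in }x,\text{ and }x=r^\Lambda\text{ outside }I_\Lambda\}.
\end{align*}
Commuting a tuple $x\in\Omega$ with $r^\Lambda$ along $I_\Lambda$, for one active class after another, produces a tuple $x^0\in\Omega_0$ with the same blocks as $x$ and tuples $x^\Lambda\in\Omega_\Lambda$ such that
\begin{equation}\label{eq:split}
\chi(x)=\chi(x^0)+\sum_{\Lambda\text{ active in }x^0}\big(\chi(x^\Lambda)-\chi(r^\Lambda)\big).
\end{equation}
Conversely, start with any $x^0\in\Omega_0$ and any $x^\Lambda\in\Omega_\Lambda$ for its active classes. Commuting $x^0$ with the tuples $x^\Lambda$ in turn gives a tuple $x\in\Omega$ that satisfies~\eqref{eq:split}. It follows that
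\begin{equation}\label{eq:recursion}
M(\Omega)=\Big\{p^0+\sum_\Lambda\big(p^\Lambda-\lambda_\Lambda\chi(r^\Lambda)\big)\ \Big|\ p^0\in M(\Omega_0),\ p^\Lambda\in\lambda_\Lambda M(\Omega_\Lambda)\Big\},
\end{equation}
where $\lambda_\Lambda=\sum_{a\in B}y_v^a$ is read from $p^0$ for any $(v,B)\in\Lambda$. Indeed, the right side is convex and contains $\chi(\Omega)$. Each of its points is the expectation of~\eqref{eq:split} for suitable independent random tuples $x^0$ and $x^\Lambda$.

Next fix $r\in\Omega_0$. For a group $G$, let $\Omega_G$ consist of the tuples of $\Omega_0$ that agree with $r$ outside $G$. Distinct representatives of a variable lie in distinct blocks. So, by Lemmas~\ref{lem:edges} and~\ref{lem:exchange}, any two tuples of $\Omega_0$ commute along $G$. This gives the Minkowski sum
\begin{equation}\label{eq:sum}
M(\Omega_0)=\chi(r)+\sum_G\big(M(\Omega_G)-\chi(r)\big).
\end{equation}
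Note that the tuples of $\Omega_G$ correspond bijectively to the vectors of blocks that the assignments of $Z$ induce on $G$.

It remains to describe the polytopes $M(\Omega_G)$. The difficulty is that the variables of $G$ may interact through other variables with much larger domains. The next notion limits what those variables can transmit.

Fix a switch $H=\{0,1\}$. A nonempty subset $T$ of a definable relation $U$ is a \emph{test on $U$} if $(U\times\{0\})\cup(T\times\{1\})$ is definable. The closure rules of Section~\ref{sec:def} give the following.
\begin{itemize}
\item $U$ is a test, and a nonempty intersection of tests is a test.
\item For a coordinate projection $\pi:U\to\pi(U)$, images and preimages of tests are tests.
\item If $g$ is a definable function from the $i$-th projection of $U$ to $H$, then the nonempty fibers of $u\mapsto g(u_i)$ are tests.
\end{itemize}

\begin{lemma}\label{lem:tests}
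A definable relation $U\subseteq D^m$ has at most $q^m$ pairwise disjoint tests.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Let $m=1$ and let $T_1,\dots,T_k$ be disjoint tests. Take a variable $x\in U$ and bits $s_1,\dots,s_k\in H$. Require that $s_i=1$ implies $x\in T_i$, and that exactly one $s_i$ equals $1$. This defines the indicator function of each $T_i$ on $S=\bigcup_iT_i$. So $k\le q$.

Let $m>1$. We may assume that the given tests are inclusion-minimal. Their projections to the first coordinate are then minimal tests too, since a smaller one could be pulled back and intersected with the original test. These projections are therefore pairwise equal or disjoint, and at most $q$ of them are distinct. Consider the tests with one given projection, and choose a value $d$ in it. Fixing the first coordinate to $d$ turns them into disjoint tests on a definable relation of arity $m-1$. By induction there are at most $q^{m-1}$ of them.
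\qed
\end{proof}

\begin{lemma}\label{lem:groups}
Let $Q$ have treewidth $\tau$. Then $\xc(M(\Omega_G))$ is at most $|O|$ for a rigid group, $\Oh(|G|^2)$ for a monotone group, and $2nq^{\tau+1}$ for a switch group.
\end{lemma}

\begin{proof}
\emph{Rigid group.} One variable determines the whole tuple, so $M(\Omega_G)$ has at most $|O|$ vertices.

\smallskip\noindent
\emph{Monotone group.} By Lemmas~\ref{lem:edges} and~\ref{lem:exchange}, any $x,x'\in\Omega_G$ commute along $\{v\in G\mid x_v<x'_v\}$. Hence $\Omega_G$ is closed under coordinatewise minimum and maximum, and $\chi$ is modular on it. Encode $x$ by the bits $[x_v\ge a]$, for $v\in G$ and representatives $a$ of $v$. This gives a sublattice of a cube of dimension at most $|O||G|$. By Birkhoff's representation, such a lattice is described by its constant coordinates and by the inequalities $t_\alpha\le t_\beta$ valid on it, and every modular function on it is affine. Together with $0\le t\le1$ this system is totally unimodular, so it describes the convex hull.

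\smallskip\noindent
\emph{Switch group.} Let $H$ be a switch equivalent to the images of the readings of $G$. Take a tree decomposition of width $\tau$ with at most $2n$ bags $X_t$ in which adjacent bags are nested. It is obtained from one with at most $n$ bags by inserting the intersections of adjacent bags. Put $U_t=Z|_{X_t}$. An assignment lies in $Z$ if and only if its restriction to every $X_t$ lies in $U_t$. Below, $t,t'$ denote adjacent nodes with $X_{t'}\subseteq X_t$, and $\pi:U_t\to U_{t'}$ is the projection.

Call a family of nonempty sets $A_t\subseteq U_t$ \emph{compatible} if $\pi(A_t)=A_{t'}$ for all such $t,t'$. In a compatible family, any tuple of any $A_t$ extends to an assignment of $Z$ that passes through all the sets: choose the tuples while walking away from $t$.

For $u\in U_t$, let $\sigma_t(u)$ initially consist of the tuples of $U_t$ that have the same blocks as $u$ on $G\cap X_t$. This is a test containing $u$. Apply the following rules until nothing changes:
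\begin{align*}
\sigma_t(u')&\leftarrow\sigma_t(u')\cap\sigma_t(u)\qquad\text{if }u'\in\sigma_t(u),\\
\sigma_t(u)&\leftarrow\sigma_t(u)\cap\pi^{-1}(\sigma_{t'}(\pi u)),\\
\sigma_{t'}(\pi u)&\leftarrow\sigma_{t'}(\pi u)\cap\pi(\sigma_t(u)).
\end{align*}
Each $\sigma_t(u)$ remains a test containing $u$, and at the end
\begin{equation}\label{eq:fix}
u'\in\sigma_t(u)\ \Rightarrow\ \sigma_t(u')\subseteq\sigma_t(u),\qquad\quad \pi(\sigma_t(u))=\sigma_{t'}(\pi u).
\end{equation}
An \emph{atom} at $t$ is a nonempty set $A\subseteq U_t$ with $\sigma_t(u)=A$ for all $u\in A$. Distinct atoms at $t$ are disjoint tests, so there are at most $q^{\tau+1}$ of them by Lemma~\ref{lem:tests}. By~\eqref{eq:fix}, $\pi$ sends atoms to atoms. An atom at $t$ determines the blocks on $G\cap X_t$.

A compatible family of atoms contains an assignment of $Z$, so it determines a tuple of $\Omega_G$. We claim that every tuple of $\Omega_G$ arises in this way. Among the assignments $z\in Z$ with the required blocks on $G$, choose one that minimizes $\sum_t|\sigma_t(z|_{X_t})|$. By~\eqref{eq:fix}, the sets $\sigma_t(z|_{X_t})$ form a compatible family. If one of them is not an atom, it contains a tuple $u$ for which $\sigma_t(u)$ is strictly smaller. Extend $u$ to an assignment through this family. It has the same blocks on $G$ and, by~\eqref{eq:fix}, a smaller sum. This contradiction proves the claim.

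We now use the linear program of~\cite{KK} with atoms in place of configurations. It has a variable $f_t(A)$ for each atom $A$ at $t$, and the constraints
\[
f\ge0,\qquad\sum_Af_t(A)=1,\qquad\sum_{A:\ \pi(A)=A'}f_t(A)=f_{t'}(A').
\]
Every solution is the vector of marginals of a random compatible family of atoms, obtained by sampling conditionally from the root downwards. On $\Omega_G$, each coordinate of $\chi$ depends only on the blocks on $G\cap X_t$ for a single node $t$. Its expectation is thus linear in $f$, and the program projects onto $M(\Omega_G)$.
\qed
\end{proof}

\subsection{A Hard Polytope}

Fix $k\ge2$, put $m=2k+1$, and let $p>m$ be a prime. A \emph{codeword} is a vector $x=(\varphi(1),\dots,\varphi(m))$, where $\varphi$ is a polynomial of degree less than $k$ over $\FF_p$. Any $k$ entries of a uniformly random codeword are independent and uniform. Let $R_{k,p}$ be the convex hull, over all codewords $x$, of the vectors
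\[
\big([x_i=a\text{ and }x_j=a']\big)_{i<j,\ a,a'\in\FF_p}.
\]

We use two known facts.
\begin{itemize}
\item If $\xs(P)<r$ and the affine functions $\ell_s$ are nonnegative on the polytope $P$, then there are positive semidefinite $r\times r$ matrices $A_x,C_s$ with $\ell_s(x)=\tr(A_xC_s)$ for all vertices $x$ and all $s$~\cite{GPT}.
\item The function $f(\zeta)=\big((\sum_i\zeta_i)^2-1\big)/m^2$, which maps $\{\pm1\}^m$ to $[0,1]$, is not a sum of squares of polynomials of degree less than $k$ on this cube~\cite{Gri,Lau}.
\end{itemize}
These sums of squares form a closed cone. So there are $\psi:\{\pm1\}^m\to[-1,1]$ and $\theta\in(0,1)$, depending only on $k$, such that $\EE\,\psi f=-8\theta$ and $\EE\,\psi g^2\ge0$ whenever $\deg g<k$. All expectations in this subsection are uniform, and $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{lem:psd}
For fixed $k$, we have $\xs(R_{k,p})=\Omega\big((p/\log p)^k\big)$.
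\end{lemma}

\begin{proof}
For $s\in\{\pm1\}^{[m]\times\FF_p}$ put $s_x=(s_{1,x_1},\dots,s_{m,x_m})$. Since $f$ is quadratic, $f(s_x)$ is a nonnegative affine function of the vertex of $x$. Take a factorization $f(s_x)=\tr(A_xC_s)$ of order $r\le\xs(R_{k,p})+1\le p^k+1$. After restricting to the range of $\EE_xA_x$ and changing the basis, we may assume that $\EE_xA_x=I$. Then $\tr C_s\le1$. At least half of the codewords have $\tr A_x\le2r$. Replace $A_x$ by $0$ for the others, and put
\[
F(s)=\EE_x\,\psi(s_x)A_x .
\]
The entries of $F$ have degree at most $m$ in $s$, we have $-I\preceq F(s)\preceq I$, and $\EE_s\tr(F(s)C_s)\le-4\theta$. Hence, with probability at least $2\theta$, the matrix $F(s)$ has an eigenvalue at most $-2\theta$.

Let $P=(I-F)^\ell$ and $N=\EE_s\|P\|^2>0$. Summing over the eigenvalues gives
\[
\EE_s\tr\big((F+\theta I)P^2\big)\le2r(1+\theta)^{2\ell}-2\theta^2(1+2\theta)^{2\ell},
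\]
which is negative for some $\ell=\Oh_k(\log p)$. For this $\ell$,
\begin{equation}\label{eq:neg}
\EE_{x,s}\,\psi(s_x)\|A_x^{1/2}P\|^2=\EE_s\tr(FP^2)\le-\theta N .
\end{equation}

Expand $P$ into multilinear monomials in $s$. They have degree at most $m\ell$. For a codeword $x$ write $P=P_x^-+P_x^+$, where $P^+_x$ collects the monomials that contain at least $k$ of the variables $s_{i,x_i}$. A fixed monomial belongs to $P_x^+$ with probability at most $(m\ell/p)^k$. Parseval's identity, $A_x\preceq2rI$ and $\EE_xA_x\preceq I$ give
\[
\EE_{x,s}\|A_x^{1/2}P^+_x\|^2\le\gamma N,\qquad\EE_{x,s}\|A_x^{1/2}P\|^2\le N,\qquad\text{where }\gamma=2r(m\ell/p)^k .
\]
Once $x$ and the variables outside $s_x$ are fixed, the entries of $A_x^{1/2}P_x^-$ have degree less than $k$ in $s_x$. Substituting $P^-_x=P-P_x^+$ and using~\eqref{eq:neg} and the Cauchy--Schwarz inequality, we get
\[
0\le\EE_{x,s}\,\psi(s_x)\|A_x^{1/2}P^-_x\|^2\le(-\theta+2\sqrt\gamma+\gamma)N .
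\]
So $\gamma\ge\theta^2/9$, that is, $r\ge\frac{\theta^2}{18}\big(\frac p{m\ell}\big)^k$.
\qed
\end{proof}

A \emph{program over $q$ symbols} has registers with arbitrary initial contents from $\{0,\dots,q-1\}$ and a fixed sequence of instructions. An instruction either overwrites a register with an arbitrary function of two registers, or prints the bit that tells whether a register holds $1$. The \emph{polytope} of the program is the convex hull of the strings it can print.

\begin{lemma}\label{lem:program}
Fix $q,k\ge2$. For all large $b$, some program over $q$ symbols with $(k+3)b+1$ registers and $\Oh_k(b^2q^{2b})$ instructions has a polytope with $\xs\ge q^{(k-1)b}$.
\end{lemma}

\begin{proof}
Choose a prime $p$ with $q^b/2\le p\le q^b$. Read $k$ words of $b$ registers each, modulo $p$, as the coefficients of $\varphi$. A function of $2b$ registers can be evaluated into another register by scanning its table, using one flag register and $\Oh(bq^{2b})$ instructions. For each pair $i<j$, compute $\varphi(i)$ and $\varphi(j)$ by Horner's rule in three further words. Then print the $p^2$ coordinates of this pair, with $\Oh(b)$ instructions each. The polytope of this program is $R_{k,p}$, and Lemma~\ref{lem:psd} applies.
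\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $q$ be as in Definition~\ref{def:q}. It is computable by Lemma~\ref{lem:basic}(c).

\paragraph{Upper bound.}
Assume that $Q$ is feasible and start with all lists equal to $O$. Describe $M(\Omega_0)$ by~\eqref{eq:sum} and Lemma~\ref{lem:groups}. Each $\Omega_\Lambda$ is obtained from $Q$ by imposing smaller lists, so we describe it recursively. The recursion stops when no variable is live, and then the polytope is a point.

All our systems have bounded solution sets. As in disjunctive programming~\cite{Bal}, the condition $p^\Lambda\in\lambda_\Lambda M(\Omega_\Lambda)$ in~\eqref{eq:recursion} is therefore expressed by multiplying all constant terms by $\lambda_\Lambda$. The total number of inequalities is thus the sum of the bounds of Lemma~\ref{lem:groups} over all groups in all recursive calls.

In each call, the value set of a live variable is split into at least two blocks, and each block is passed to exactly one further call. Hence a variable is live in at most $|O|-1$ calls, and the sizes of all groups add up to $\Oh(n)$. This gives $\Oh(q^{\tau+1}n^2)=\Oh(q^\tau n^2)$ inequalities.

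The readings, blocks and orders depend only on $L$. Apart from them, the construction needs only projections of $Z$ to bags and to pairs of variables, and single assignments obeying given lists. Dynamic programming provides all of these. For a monotone group, the affine function is interpolated from the least tuple and the least tuples with $x_v\ge a$, which affinely span the lattice. The refinement rules run in time polynomial in $|D|^{\tau+1}n$. This proves (a).

\paragraph{Lower bound.}
Let $S,H,g_1,\dots,g_t$ attain $q\ge2$, and let $\kappa:S\to\{0,\dots,q-1\}$ number the fibers of $(g_1,\dots,g_t)$. Since $H$ is a switch, every relation $\kappa(x)=\phi(\kappa(x'),\kappa(x''))$ on $S$ is definable. So is the function $x\mapsto[\kappa(x)=1]$ from $S$ to $H$.

Take the program of Lemma~\ref{lem:program}. Introduce a variable, confined to $S$ by a gadget, for the initial content of each register. For each instruction, introduce a variable for its result and a fresh copy of the corresponding gadget. The printed bits are outputs. On the face of $M(Q)$ where every gadget is optimal, the assignments describe exactly the runs of the program. So this face projects onto the polytope of the program.

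A path decomposition has one bag for each gadget, containing that gadget and the current variables of all registers. If a gadget repeats a variable in its tuple, we identify variables of a common bag, which does not increase the width. Including the simulation of constants, the pathwidth is at most $(k+3)b+\Oh(1)$, and $n\le q^{3b}$ for large $b$. Choose $k\ge2$ with $6/(k+4)\le\delta$ and put $b=\lfloor\tau/(k+4)\rfloor$. For large $\tau$, the pathwidth is at most $\tau$, we have $n\le q^{\delta\tau}$, and
\[
\xs(M(Q))\ge q^{(k-1)b}\ge q^{(1-\delta)\tau}.
\]
This proves (b).
\qed

\section{Applications}\label{sec:app}

We turn to the graph problems of~\cite{KK}, with the coordinates used there. For each of them, that paper gives a formulation of size $\Oh(q^\tau n)$ with the base $q$ listed below.

\begin{theorem}
For each problem below, with $t\ge3$ fixed, the conclusion of Theorem~\ref{thm:main}(b) holds for its polytope with the listed base.
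\end{theorem}

The lower bound in Section~\ref{sec:proof} needs only two things. Every instruction over $q$ symbols must be imposed by a face of a gadget of constant size, and every printed bit must be an affine function of the coordinates. The gadgets may share a bounded number of global vertices. We verify this, or reduce to an earlier case, problem by problem.

\entry{Coloring, List-$H$-Coloring}{vectors of colors}{$t$}
Here $t$ is the number of colors or the size of the lists, and we take $H=K_t$. Add a global clique $u_1,\dots,u_t$ and pass to the face maximizing $\sum_i i\,z_{u_i}$. On it $z_{u_i}=i$, so we have all constants. With constants, disequality on $t\ge3$ values defines every relation by conjunction and projection, because the idempotent polymorphisms of $K_t$ are projections (see~\cite{Bod}). A vertex confined to two colors displays a bit.

\entry{Unique Games}{labels and satisfied edges}{$t$}
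Put the identity permutation on every edge. The face on which no edge is satisfied is the coloring polytope.

\entry{Multiway Cut}{cut edges}{$t$}
On the face where all gadget edges are cut, the partitions are proper $t$-colorings of the gadgets, and the $t$ terminals are the constants. So we can use the coloring gadgets. One unconstrained edge from a vertex to a terminal displays a bit.

\entry{Vertex Cover}{chosen vertices}{$2$}
An edge is the clause $x\vee x'$, and its face $x+x'=1$ is disequality. Together they define $\le$, so Lemma~\ref{lem:basic}(b) applies.

\entry{Max Cut}{cut edges}{$2$}
Add a vertex $r$ adjacent to all vertices of a graph $G$, and call its side $0$. The edge $rv$ displays $z_v$, and an edge $uv$ displays $z_u+z_v-2z_uz_v$. Hence the equations $(1-z_u)(1-z_v)=0$ for $uv\in E(G)$ define a face. It projects onto the vertex cover polytope of $G$.

\entry{Odd Cycle Transversal}{deleted vertices}{$3$}
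Add two adjacent global vertices $r_0,r_1$ and pass to the face where both are kept. Every vertex is then deleted or has the color of $r_0$ or of $r_1$. A triangle on $x$, $x'$ and a fresh kept vertex says that $x$ or $x'$ is deleted, and does not restrict their colors. As for \textsc{Vertex Cover}, this gives all relations on deletion bits. To read the state of $x$, add a path $r_0,u,x,u',r_1$ with fresh $u,u'$. It closes a 5-cycle, so deleting exactly one of $u,x,u'$ defines a face. On this face, the three choices correspond to the three states of $x$.

\par\noindent\hrulefill

\section{Open problems}

Theorem~\ref{thm:main} does not determine the base for all languages when the values are recorded numerically, as in the polytope $CSP'(Q)$ of~\cite{KK}. A small test case has the domain $\{-1,0,1\}$ and constraints that forbid pairs of nonzero values. For any linear objective one sign of each variable can be discarded, so optimization takes time $2^\tau n^{\Oh(1)}$. For the extension complexity we know only that the base lies between $2$ and $3$. It is also open whether the factor $n^2$ in Theorem~\ref{thm:main}(a) can always be replaced by $n\,\tau^{\Oh(1)}$.

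\end{document}
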